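\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\At}{\mathbf{At}}
\newcommand{\Ag}{\mathbf{Ag}}
\newcommand{\Fo}{\mathbf{Fo}}
\newcommand{\Lg}{\mathbf{L}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Log}{\mathtt{Log}}
\newcommand{\all}{\mathbf{all}}
\newcommand{\dox}{\mathbf{dox}}
\newcommand{\epi}{\mathbf{epi}}
\newcommand{\prt}{\mathbf{par}}
\newcommand{\sta}{\mathbf{sta}}
\newcommand{\Dis}{\mathbf{D}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\bx}[1]{{[#1]}}
\newcommand{\dm}[1]{{\langle #1\rangle}}
\newcommand{\Ba}{\bx{\alpha}}
\newcommand{\Da}{\dm{\alpha}}
\newcommand{\ax}[1]{\ensuremath{(\mathbf{A}#1)}}
\newcommand{\ru}[1]{\ensuremath{(\mathbf{R}#1)}}
\begin{document}
\title{Intuitionistic modal logics with distributed knowledge:\\
completeness by separating arrows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\section{Introduction}

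Balbiani~\cite{Bal} extends the intuitionistic epistemic logics of Artemov and
Protopopescu~\cite{AP} with groups of agents and with the diamond of
P\v{r}enosil~\cite{Pre}. His main theorem~\cite[Propositions~27 and~28]{Bal}
axiomatizes eight classes of frames: all frames, doxastic frames, epistemic
frames, partitions, and the standard frames in each of these four classes. In a
standard frame, the relation of a group is the intersection of the relations of
its members, so that the box expresses distributed knowledge.

The difficulty is that the axioms do not directly make the canonical frame
standard, or make it a partition. In~\cite{Bal}, a standard partition is reached
through three successive transformations. The first one modifies the relations
to make them reflexive and symmetric. The second one obtains transitivity from a
product with a set of choice functions. The third one obtains standardness from
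a product with a set of functions into a Boolean ring, the relations being
defined by linear equations. In classical modal logic, the usual way to
standardness is to unravel the canonical frame into a tree of
paths~\cite{FHV,WA}.

In this article, we prove the whole theorem with one elementary transformation:
\emph{every arrow of the frame receives its own copies of its two endpoints.}
The modal operators move along the intuitionistic preorder before they follow an
arrow, and all copies of a state are equivalent for that preorder. Hence no copy
needs more than one arrow, and truth is preserved. Once the arrows are pairwise
disjoint, standardness and transitivity can be read off the definition. Two
further steps of~\cite{Bal} disappear. The axioms for partitions make the
canonical frame itself reflexive and symmetric, so the auxiliary ``up and down''
frames are not needed. The condition defining epistemic frames, obtained there
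by two additional applications of Zorn's Lemma, is the case $\bot$ of the
existence property for the box.

Apart from intuitionistic propositional reasoning, we rely only on Zorn's Lemma
and on the prime filter theorem for distributive lattices. In particular, we
prove the existence properties for which~\cite{Bal} refers to~\cite{BG}. As a
by-product, for a finite set of agents, the eight logics have the finite frame
property and are decidable. Decidability was conjectured
in~\cite[Section~8]{Bal}.

\section{Syntax}

\paragraph{Alphabet}
We use the language and the semantics of~\cite{Bal}. Fix a countably infinite
set $\At$ of \emph{atoms} and a finite set $\Ag$ of
\emph{agents}.\footnote{Finiteness is used only in
Proposition~\ref{p:finite}. The other proofs apply unchanged to an infinite
$\Ag$, whether or not groups are required to be finite.}
The letters $\alpha,\beta,\gamma$ stand for \emph{groups}, that is, nonempty
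subsets of $\Ag$.

\paragraph{Formulas}
The set $\Fo$ of \emph{formulas} is generated from the atoms $p$ by
\[
A ::= p\mid A\to A\mid\top\mid\bot\mid A\vee A\mid A\wedge A\mid\Ba A\mid\Da A,
\]
and $\neg A$ means $A\to\bot$.

\section{Relational semantics}

\paragraph{Frames}
A \emph{frame} $(W,\leq,R)$ consists of a nonempty set $W$ of \emph{states}, a
preorder $\leq$ on $W$, and a binary relation $R(\alpha)$ on $W$ for each group
$\alpha$. It is
\begin{itemize}
\item \emph{doxastic} if every $R(\alpha)$ is included in $\leq$,
\item \emph{epistemic} if it is doxastic and, for every $\alpha$ and $s$, there
are $t,u$ with $s\leq t\,R(\alpha)\,u$,
\item \emph{reflexive}, or \emph{symmetric}, if every $R(\alpha)$ is so,
\item a \emph{partition} if every $R(\alpha)$ is an equivalence relation,
\item \emph{prestandard} if $R(\alpha\cup\beta)\subseteq R(\alpha)\cap R(\beta)$
for all $\alpha,\beta$,
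\item \emph{standard} if $R(\alpha\cup\beta)=R(\alpha)\cap R(\beta)$ for all
$\alpha,\beta$.
\end{itemize}
We write $\Cl_\all$, $\Cl_\dox$, $\Cl_\epi$ and $\Cl_\prt$ for the classes of
all frames, doxastic frames, epistemic frames and partitions, and $\Cl^\sta$ for
the standard members of a class $\Cl$.

\paragraph{Models and satisfiability}
A \emph{model} is a frame together with a \emph{valuation} $V$, which assigns to
each atom a set of states that is upward closed for $\leq$. The clauses for
$\top,\bot,\vee,\wedge$ are the classical ones, and
\begin{itemize}
\item $s\models p$ iff $s\in V(p)$,
\item $s\models A\to B$ iff every $t\geq s$ satisfying $A$ satisfies $B$,
\item $s\models\Ba A$ iff $u\models A$ whenever $s\leq t\,R(\alpha)\,u$,
\item $s\models\Da A$ iff $u\models A$ for some $t,u$ with
$s\geq t\,R(\alpha)\,u$.
\end{itemize}
By induction on $A$ and transitivity of $\leq$, satisfaction is
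\emph{hereditary}: if $s\models A$ and $s\leq t$ then $t\models A$.

\paragraph{Truth and validity}
A formula is \emph{true} in a model when all states satisfy it, and \emph{valid}
in a frame when it is true under all valuations. Thus $A\to B$ is true exactly
when every state satisfying $A$ satisfies $B$. The formulas valid in all frames
of a class $\Cl$ form the set $\Log(\Cl)$.

\section{Results about validities}

This section contains the routine verifications needed for soundness. Axioms and
rules are numbered as in~\cite{Bal}.

\begin{proposition}\label{p:basic}
In every model, the following formulas are true and the following rules preserve
truth:\footnote{Axiom \ax{5} comes from~\cite{BGGO}, and \ru{3} is a variant of
a rule of~\cite{Pre}.}
\begin{description}
\item[\ax{1}] $\Ba p\wedge\Ba q\to\Ba(p\wedge q)$,
\item[\ax{2}] $\Da(p\vee q)\to\Da p\vee\Da q$,
\item[\ax{3}] $\Ba\top$,
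\item[\ax{4}] $\neg\Da\bot$,
\item[\ax{5}] $\Ba(p\vee q)\to((\Da p\to\Ba q)\to\Ba q)$,
\item[\ru{1}] from $A\to B$ infer $\Ba A\to\Ba B$,
\item[\ru{2}] from $A\to B$ infer $\Da A\to\Da B$,
\item[\ru{3}] from $\Da A\to B\vee\Ba(A\to C)$ infer $\Da A\to B\vee\Da C$.
\end{description}
\end{proposition}
\begin{proof}
Axioms \ax{1}--\ax{4} and rules \ru{1}, \ru{2} hold because $\Ba$ quantifies
universally, and $\Da$ existentially, along a fixed relation.

For \ax{5}, let $s\models\Ba(p\vee q)$, $s\leq t$, $t\models\Da p\to\Ba q$ and
$t\leq u\,R(\alpha)\,v$. We need $v\models q$, and we know $v\models p\vee q$.
If $v\models p$ then $u\models\Da p$, so $u\models\Ba q$ and $v\models q$.

For \ru{3}, assume that the premise is true, and let $s\geq t\,R(\alpha)\,u$
with $u\models A$. Then $t\models\Da A$, so $t\models B$ or
$t\models\Ba(A\to C)$. In the first case $s\models B$. In the second case
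$u\models C$, so $s\models\Da C$.
\qed
\end{proof}

\begin{proposition}\label{p:special}
Among the following formulas, \ax{6} is valid in doxastic frames, \ax{7} in
epistemic frames, \ax{8}--\ax{11} in partitions, and \ax{12}, \ax{13} in
standard frames:
\[
\begin{array}{l@{\ \ }l@{\qquad}l@{\ \ }l}
\ax{6}& p\to\Ba p, & \ax{7}& \Ba p\to\neg\neg\Da p,\\
\ax{8}& \Ba p\to p, & \ax{9}& p\to\Da p,\\
\ax{10}& p\to\Ba\Da p, & \ax{11}& \Da\Ba p\to p,\\
\ax{12}& \Ba p\vee\bx{\beta}p\to\bx{\alpha\cup\beta}p, &
\ax{13}& \dm{\alpha\cup\beta}p\to\Da p\wedge\dm{\beta}p.
\end{array}
\]
\end{proposition}
\begin{proof}
For \ax{6}, note that $s\leq t\,R(\alpha)\,u$ gives $s\leq u$. For \ax{7}, let
$s\models\Ba p$ and $s\leq t$, and pick $t\leq u\,R(\alpha)\,v$. Then
$v\models p$ and $u\models\Da p$, so $t\not\models\neg\Da p$. Axioms \ax{8} and
\ax{9} follow from $s\,R(\alpha)\,s$. For \ax{10}, if $s\models p$ and
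$s\leq t\,R(\alpha)\,u$, then $u\,R(\alpha)\,t$ and $t\models p$, so
$u\models\Da p$. For \ax{11}, if $s\geq t\,R(\alpha)\,u$ and $u\models\Ba p$,
then $u\,R(\alpha)\,t$, so $t\models p$ and $s\models p$. Axioms \ax{12} and
\ax{13} follow from $R(\alpha\cup\beta)\subseteq R(\alpha)\cap R(\beta)$.
\qed
\end{proof}

\section{Results about logics}

The two propositions below take over the role that the whole
of~\cite[Section~5]{Bal} plays in the completeness proof.

\paragraph{Covers}
A frame $F'=(W',\leq',R')$ is a \emph{cover} of a frame $F=(W,\leq,R)$ if there
is a surjection $\pi:W'\to W$ such that
\begin{description}
\item[(i)] $x\leq' y$ iff $\pi x\leq\pi y$, for all $x,y\in W'$,
\item[(ii)] $R(\alpha)=\{(\pi x,\pi y): x\,R'(\alpha)\,y\}$, for all groups
$\alpha$.
\end{description}
Condition (ii) asks that each pair of $R(\alpha)$ be lifted somewhere. It need
not be lifted at every copy of its first state.

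\begin{proposition}\label{p:cover}
Let $F'$ be a cover of $F$. Every formula valid in $F'$ is valid in $F$. If $F$
is doxastic, or epistemic, then so is $F'$.
\end{proposition}
\begin{proof}
The map $\pi$ preserves all the relations. Conversely, let $x\in W'$. If
$\pi x\leq t$ then $x\leq' y$ for any preimage $y$ of $t$. If
$\pi x\leq t\,R(\alpha)\,u$, then (ii) gives $y\,R'(\alpha)\,z$ with $\pi y=t$
and $\pi z=u$, and (i) gives $x\leq' y$. The same holds with $\geq$ in place of
$\leq$. So the paths from $\pi x$ that occur in the clauses for $\to$, $\Ba$ and
$\Da$ are exactly the images of the corresponding paths from $x$.

Given a valuation $V$ on $F$, define a valuation on $F'$ by
$V'(p)=\pi^{-1}(V(p))$. By the previous paragraph and induction on $A$, we have
$x\models A$ iff $\pi x\models A$. As $\pi$ is onto, the first assertion
follows. If $F$ is doxastic, then $x\,R'(\alpha)\,y$ implies $\pi x\leq\pi y$,
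that is, $x\leq' y$. If $F$ is epistemic, then for all $x$ and $\alpha$ there is
also a path $\pi x\leq t\,R(\alpha)\,u$, and it lifts to a path from $x$.
\qed
\end{proof}

\paragraph{Separating the arrows}
We come to the central construction.\footnote{Copying states while pulling back
the preorder is already done in~\cite{Bal}. In Proposition~14 of that article,
sources are kept apart from targets, and in Proposition~17 each equivalence
class lies over at most two states. Letting a step labelled $\gamma$ count for
all subgroups of $\gamma$ is borrowed from the classical tree constructions,
see~\cite{WA}. What we add is that a single pair of copies for each labelled
step suffices, and that it yields standardness and transitivity together.}

\begin{proposition}\label{p:arrows}
Every frame $F$ has a cover $F'$ such that
\begin{enumerate}
\item if $F$ is prestandard then $F'$ is standard,
\item if $F$ is reflexive and symmetric then $F'$ is a partition.
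\end{enumerate}
\end{proposition}
\begin{proof}
An \emph{arrow} of $F=(W,\leq,R)$ is a triple $e=(s,\gamma,t)$ with
$s\,R(\gamma)\,t$. Form $W'$ by adding to $W$ two new states $e^-$ and $e^+$ for
each arrow $e=(s,\gamma,t)$. Let $\pi e^-=s$ and $\pi e^+=t$, let $\pi$ be the
identity on $W$, and define $\leq'$ by (i).

Say that $e=(s,\gamma,t)$ \emph{serves} $\alpha$ if $\alpha=\gamma$, or if $F$
is prestandard and $\alpha\subseteq\gamma$. This implies $s\,R(\alpha)\,t$,
since in the second case $R(\gamma)=R(\alpha\cup\gamma)\subseteq R(\alpha)$. Put
\[
R'(\alpha)=\{(e^-,e^+): e\text{ serves }\alpha\},
\]
and, if $F$ is reflexive and symmetric, replace each $R'(\alpha)$ by its
reflexive and symmetric closure on $W'$. In all cases $\pi$ maps $R'(\alpha)$
into $R(\alpha)$. Each $(s,t)\in R(\alpha)$ is the image of $(e^-,e^+)$ for
$e=(s,\alpha,t)$. So (ii) holds.

(1) If $F$ is prestandard, an arrow serves $\alpha\cup\beta$ iff it serves both
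$\alpha$ and $\beta$. The sets $\{e^-,e^+\}$ are pairwise disjoint, and the
pairs $(x,x)$, if added, are added for all groups. Hence
$R'(\alpha\cup\beta)=R'(\alpha)\cap R'(\beta)$.

(2) If $F$ is reflexive and symmetric, $R'(\alpha)$ is the equivalence relation
whose classes are the sets $\{e^-,e^+\}$ with $e$ serving $\alpha$ and the
singletons of all other states.
\qed
\end{proof}

\section{Axiomatization and canonical model construction}

\paragraph{Intuitionistic modal logics}
By a \emph{logic} we mean a set of formulas that contains the axioms of
intuitionistic propositional logic and \ax{1}--\ax{5}, and is closed under
uniform substitution, modus ponens and \ru{1}--\ru{3}. Axioms and rules are
always taken for all groups. The smallest logic is $\Lg_\all$. The logic
$\Lg_\dox$ is generated by \ax{6}, the logic $\Lg_\epi$ by \ax{6} and \ax{7},
and the logic $\Lg_\prt$ by \ax{8}--\ax{11}. For each of these four logics
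$\Lg_\xx$, adding \ax{12} and \ax{13} generates $\Lg_\xx^\Dis$.

\paragraph{Theories}
In the rest of this section, $\Lg$ is a logic different from $\Fo$. A
\emph{theory} is a set of formulas that includes $\Lg$ and is closed under modus
ponens. It is \emph{prime} if it omits $\bot$ and contains $A$ or $B$ whenever
it contains $A\vee B$. An \emph{ideal} is a set $I$ of formulas that contains
$\bot$, is closed under $\vee$, and contains $A$ whenever $A\to B\in\Lg$ and
$B\in I$. The complement of a prime theory is an ideal.

Modulo provable equivalence, $\Fo$ is a bounded distributive lattice, whose
filters and ideals are the theories and ideals just defined. The prime filter
theorem~\cite[Chapter~10]{DP} states that, in such a lattice, a filter disjoint
from an ideal extends to a prime filter disjoint from that ideal. We use it in
the following form.

\begin{proposition}\label{p:prime}
Let $\Gamma$ be a theory, $I$ an ideal and $B,C$ formulas.
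\begin{enumerate}
\item If $B\to D\vee C\notin\Gamma$ for all $D\in I$, then some prime theory
includes $\Gamma$, contains $B$, omits $C$ and is disjoint from $I$.
\item If $B\to C\notin\Gamma$, then some prime theory includes $\Gamma$,
contains $B$ and omits $C$.
\end{enumerate}
\end{proposition}
\begin{proof}
The theory $\{A: B\to A\in\Gamma\}$ includes $\Gamma\cup\{B\}$. The ideal
$\{A: A\to D\vee C\in\Lg\text{ for some }D\in I\}$ includes $I\cup\{C\}$. Under
the hypothesis of (1) they are disjoint, so the prime filter theorem applies.
For (2), take $I=\{D:\neg D\in\Lg\}$.
\qed
\end{proof}

\paragraph{Existence properties}
For prime theories $\Delta,\Lambda$, write $\Delta\,R_\Lg(\alpha)\,\Lambda$ if,
for all formulas $A$,
\[
\Ba A\in\Delta\ \Rightarrow\ A\in\Lambda
\qquad\text{and}\qquad
A\in\Lambda\ \Rightarrow\ \Da A\in\Delta.
\]

\begin{proposition}\label{p:exist}
Let $\Gamma$ be a prime theory.\footnote{These are Propositions~21 and~22
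of~\cite{Bal}, proved for one agent in~\cite{BG}; see also~\cite{Pre}. The
two-sided canonical relation and the use of extremal theories are familiar in
intuitionistic and positive modal logic~\cite{Dunn,FS,Pre}, and we claim no
novelty for them.}
\begin{enumerate}
\item If $\Ba C\notin\Gamma$, there are prime theories $\Delta,\Lambda$ with
$\Gamma\subseteq\Delta\,R_\Lg(\alpha)\,\Lambda$ and $C\notin\Lambda$.
\item If $\Da B\in\Gamma$, there are prime theories $\Delta,\Lambda$ with
$\Gamma\supseteq\Delta\,R_\Lg(\alpha)\,\Lambda$ and $B\in\Lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}
For any prime theory $\Delta$, the set $\{A:\Ba A\in\Delta\}$ is a theory by
\ax{1}, \ax{3} and \ru{1}, and the set $\{D:\Da D\notin\Delta\}$ is an ideal by
\ax{2}, \ax{4} and \ru{2}. By Proposition~\ref{p:prime}(1) applied to these two
sets, $\Delta$ has an $R_\Lg(\alpha)$-successor containing $B$ and omitting $C$
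as soon as
\begin{equation}\tag{$*$}
\text{for all }D,\qquad
\Ba(B\to D\vee C)\in\Delta\ \Rightarrow\ \Da D\in\Delta.
\end{equation}
The union and the intersection of a nonempty chain of prime theories are prime
theories, so Zorn's Lemma can be used in both directions to choose $\Delta$.

(1) Let $\Delta$ be maximal among the prime theories that include $\Gamma$ and
omit $\Ba C$. We check $(*)$ with $B=\top$. By \ru{1}, its premise gives
$\Ba(D\vee C)\in\Delta$. As $\Ba C\notin\Delta$, \ax{5} yields
$\Da D\to\Ba C\notin\Delta$. By Proposition~\ref{p:prime}(2), some prime
extension of $\Delta$ contains $\Da D$ and omits $\Ba C$. By maximality this
extension is $\Delta$, so $\Da D\in\Delta$.

(2) Let $\Delta$ be minimal among the prime theories that are included in
$\Gamma$ and contain $\Da B$. We check $(*)$ with $C=\bot$. By \ru{1}, its
premise gives $\Ba(B\to D)\in\Delta$. By minimality, no prime theory included in
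$\Delta$ contains $\Da B$ and omits $\Ba(B\to D)$. So
Proposition~\ref{p:prime}(1), applied to the theory $\Lg$ and the ideal
$\Fo\setminus\Delta$, shows that for some $E\notin\Delta$,
\[
\Da B\to E\vee\Ba(B\to D)\in\Lg.
\]
By \ru{3}, $\Da B\to E\vee\Da D\in\Lg$. As $\Delta$ is prime, contains $\Da B$
and omits $E$, we get $\Da D\in\Delta$.
\qed
\end{proof}

\paragraph{Canonical model construction}
The \emph{canonical frame} is $F_\Lg=(W_\Lg,\subseteq,R_\Lg)$, where $W_\Lg$ is
the set of prime theories. This set is nonempty by Proposition~\ref{p:prime}(2),
since $\top\to\bot\notin\Lg$. The \emph{canonical model} has the valuation
$V_\Lg(p)=\{\Gamma\in W_\Lg: p\in\Gamma\}$.

\begin{proposition}\label{p:canon}
The frame $F_\Lg$ is
\begin{enumerate}
\item doxastic if $\Lg$ contains \ax{6},
\item epistemic if $\Lg$ contains \ax{6} and \ax{7},
\item reflexive and symmetric if $\Lg$ contains \ax{8}--\ax{11},
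\item prestandard if $\Lg$ contains \ax{12} and \ax{13}.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) If $\Gamma\,R_\Lg(\alpha)\,\Delta$ and $A\in\Gamma$, then $\Ba A\in\Gamma$,
so $A\in\Delta$.

(2) By \ax{7} and \ax{4}, no prime theory contains $\Ba\bot$. Apply (1) and
Proposition~\ref{p:exist}(1).

(3) Axioms \ax{8} and \ax{9} give the two halves of
$\Gamma\,R_\Lg(\alpha)\,\Gamma$. Now let $\Gamma\,R_\Lg(\alpha)\,\Delta$. If
$\Ba A\in\Delta$ then $\Da\Ba A\in\Gamma$, so $A\in\Gamma$ by \ax{11}. If
$A\in\Gamma$ then $\Ba\Da A\in\Gamma$ by \ax{10}, so $\Da A\in\Delta$. Hence
$\Delta\,R_\Lg(\alpha)\,\Gamma$.

(4) Let $\Gamma\,R_\Lg(\alpha\cup\beta)\,\Delta$. If $\Ba A\in\Gamma$ then
$\bx{\alpha\cup\beta}A\in\Gamma$ by \ax{12}, so $A\in\Delta$. If $A\in\Delta$
then $\dm{\alpha\cup\beta}A\in\Gamma$, so $\Da A\in\Gamma$ by \ax{13}. Hence
$\Gamma\,R_\Lg(\alpha)\,\Delta$, and likewise for $\beta$.
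\qed
\end{proof}

\begin{proposition}\label{p:truth}
In the canonical model, $\Gamma\models A$ iff $A\in\Gamma$.
\end{proposition}
\begin{proof}
We use induction on $A$. Atoms and $\top,\bot,\vee,\wedge$ are handled by the
definitions of $V_\Lg$ and of prime theories, and $\to$ by modus ponens and
Proposition~\ref{p:prime}(2). If
$\Ba B\in\Gamma\subseteq\Delta\,R_\Lg(\alpha)\,\Lambda$, then $B\in\Lambda$. If
$\Gamma\supseteq\Delta\,R_\Lg(\alpha)\,\Lambda$ and $B\in\Lambda$, then
$\Da B\in\Gamma$. This gives one direction for each modal operator, and
Proposition~\ref{p:exist} gives the other.
\qed
\end{proof}

\section{Soundness and completeness}

We can now prove the main theorem of~\cite{Bal}, in its eight cases at once.

\begin{proposition}[Soundness/completeness]\label{p:main}
For each $\xx\in\{\all,\dox,\epi,\prt\}$,
\[
\Lg_\xx=\Log(\Cl_\xx)
\qquad\text{and}\qquad
\Lg_\xx^\Dis=\Log(\Cl_\xx^\sta).
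\]
\end{proposition}
\begin{proof}
Let $\Lg$ be one of the eight logics and $\Cl$ the corresponding class. By
heredity, $\Log(\Cl)$ contains the intuitionistic axioms and is closed under
uniform substitution. It is also closed under modus ponens. So
$\Lg\subseteq\Log(\Cl)$ by Propositions~\ref{p:basic} and~\ref{p:special}.

Conversely, let $A\notin\Lg$. By Proposition~\ref{p:prime}(2) applied to
$\top\to A$, some prime theory omits $A$. By Proposition~\ref{p:truth}, $A$ is
not valid in $F_\Lg$. Let $F'$ be the cover of $F_\Lg$ given by
Proposition~\ref{p:arrows}. By Proposition~\ref{p:cover}, $A$ is not valid in
$F'$. By Propositions~\ref{p:canon} and~\ref{p:cover}, $F'$ is doxastic if
$\xx=\dox$ and epistemic if $\xx=\epi$. By Propositions~\ref{p:canon}
and~\ref{p:arrows}, $F'$ is a partition if $\xx=\prt$, and is standard if
$\Lg=\Lg_\xx^\Dis$. So $F'\in\Cl$ and $A\notin\Log(\Cl)$.
\qed
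\end{proof}

The proof of the theorem is finished. The next proposition is a supplement,
obtained by performing an ordinary smallest
filtration~\cite[Section~2.3]{BRV} before separating the
arrows.\footnote{Decidability of the minimal logic with one agent is due to
Balbiani and Gencer~\cite{BG}.}

\begin{proposition}\label{p:finite}
Let $\Ag$ have $k$ elements, let $\Lg$ be one of the eight logics and let $\Cl$
be the corresponding class. If $A\notin\Lg$ has $n$ subformulas, then $A$ fails
in a frame of $\Cl$ with at most $2^{2n+k+1}$ states. Consequently, $\Lg$ is
decidable.
\end{proposition}
\begin{proof}
For $\Gamma\in W_\Lg$, let $\bar\Gamma$ be the set of subformulas of $A$ that
belong to $\Gamma$. Let $G$ be the frame of these sets, ordered by inclusion,
with the relations
$\{(\bar\Delta,\bar\Lambda):\Delta\,R_\Lg(\alpha)\,\Lambda\}$. Make each atom
true at the sets containing it.

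For subformulas $B$ of $A$, we show by induction that $\bar\Gamma\models B$ iff
$B\in\bar\Gamma$. Only $\to$, $\Ba$ and $\Da$ need an argument. Let
$\bar\Gamma\subseteq\bar\Delta$. If $C\to D\in\bar\Gamma$ and $C\in\bar\Delta$,
then $D\in\bar\Delta$. If $\Ba C\in\bar\Gamma$ and
$\Delta\,R_\Lg(\alpha)\,\Lambda$, then $C\in\bar\Lambda$. Next, if $\Da C$ is a
subformula of $A$, $\bar\Gamma\supseteq\bar\Delta$,
$\Delta\,R_\Lg(\alpha)\,\Lambda$ and $C\in\bar\Lambda$, then
$\Da C\in\bar\Delta\subseteq\bar\Gamma$. For the three converse directions, take
the images of the witnesses given by Propositions~\ref{p:prime}(2)
and~\ref{p:exist}. Hence $A$ fails in $G$.

The map $\Gamma\mapsto\bar\Gamma$ is monotone and onto, and the modal relations
of $G$ are the images of those of $F_\Lg$. So $G$ is doxastic, epistemic,
reflexive, symmetric or prestandard whenever $F_\Lg$ is. As in the previous
proof, the cover of $G$ built in Proposition~\ref{p:arrows} belongs to $\Cl$ and
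refutes $A$. It has at most $2^n+2\cdot4^n(2^k-1)\leq2^{2n+k+1}$ states. By
soundness, one can therefore decide whether a formula is in $\Lg$ by testing it
on the frames of $\Cl$ within this bound.
\qed
\end{proof}

\section{Conclusion}

In the semantics of~\cite{Bal}, states that are equivalent for the preorder can
share out their arrows among themselves. For this reason a disjoint union of
arrows is enough where classical proofs use trees of paths. Like the
constructions of~\cite{Bal}, ours depends on the fact that frames are preordered
and need not be partially ordered. We leave aside the corresponding questions
for partial orders, as well as the exact complexity of the eight logics.

\end{document}
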